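# A Gibbard–Satterthwaite Theorem for Policy Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In policy aggregation, $k$ agents report reward functions for a known Markov decision process and a rule selects one policy for all of them. Alamdari, Ebadian and Procaccia conjectured that an analogue of the Gibbard–Satterthwaite theorem holds in this setting. We settle the question for every environment. Let $K$ be the compact convex set of achievable occupancies, of dimension at least two. We prove that a strategyproof, Pareto optimal and non-dictatorial rule exists if and only if $k\ge3$ and $K$ is two-dimensional and centrally symmetric. We then weaken Pareto optimality to unanimity and determine, up to ties, all strategyproof rules on every polytope. Each of them splits $K$ into Minkowski summands controlled by single agents and segments decided by generalized medians. For general $K$, random dictatorship is the only option exactly when $K$ is indecomposable. None of these results assumes that the rule is continuous, measurable or ordinal.

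## 1 Introduction

A system that acts on behalf of many people must follow a single policy, although each person would reward its behavior differently. Alamdari, Ebadian and Procaccia [1] formalize this as *policy aggregation*. The agents share a Markov decision process (MDP), each has a reward function, and a rule selects a point of the occupancy polytope. They adapt several voting rules to this setting and give Pareto optimal implementations. They also conjecture, without fixing a list of axioms, that a result like the Gibbard–Satterthwaite theorem [8, 17] excludes reasonable strategyproof rules.

An MDP with one state is an ordinary election, so classical theorems already give an impossibility in *some* environments. A designer, however, faces one particular environment, and there the classical theorems need not apply. Returns are linear in the occupancy, so most rankings of the deterministic policies are induced by no reward function.

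This restriction matters. Kleine Buening, Gan, Mandal and Kwiatkowska [12] show that when the feature occupancies form a hyperrectangle, optimizing the coordinate-wise median of the reported reward parameters is strategyproof. Their key observation is that the return then splits over the axes, and that along each axis only a sign is being decided.

We use this idea in both directions. Applied to arbitrary sums of segments, it gives a family of counterexamples to the conjecture. Conversely, we show that strategyproofness itself forces the occupancy set to split as a sum, and that on a polytope the agents can interact only through signs along segments.

Our contributions are the following.

- **The impossibility theorem.** If the occupancy set $K$ has dimension at least three, every strategyproof and weakly Pareto optimal rule is dictatorial. The same holds in dimension two, unless $K$ is centrally symmetric and there are at least three agents (Theorem 3.5). In that case a median rule is a counterexample (Proposition 3.3).
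- **All unanimous rules.** On every polytope, each strategyproof unanimous rule is, up to ties, a sum of dictatorships on Minkowski summands and monotone votes on segments (Theorem 4.1). Hylland's random dictatorship theorem extends to a compact convex set of dimension at least two if and only if that set is indecomposable (Theorem 4.3).
- **Tabular MDPs.** We express the characterization through the transition function (Section 5). Voting is possible only at states with exactly two actions and identical transitions. We also identify the MDPs in which rules that output deterministic policies must be dictatorial.

## 2 Related Work

**Strategyproof Alignment.** Besides their positive result on hyperrectangles, Kleine Buening et al. [12] derive a worst-case welfare bound by embedding an election into a one-state problem. Wojtowicz et al. [20] consider feasible sets that are zonotopes, that is, finite sums of segments. They show that a monotone vote on each segment is strategyproof and unanimous, and describe the full class of strategyproof rules only implicitly, through menus. Theorem 4.1 gives an explicit description under unanimity. Corollary 4.2 shows that their family contains all anonymous unanimous strategyproof rules, but not all non-anonymous ones.

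**Social Choice with Linear Preferences.** When $K$ is a simplex, Hylland [11] proved that strategyproofness with unanimity forces random dictatorship, and with Pareto optimality forces dictatorship; see also [7, 19]. Gibbard [9] treats ordinal rules, and our wall-crossing argument for Theorem 4.1 is modeled on his analysis of adjacent swaps. Product domains are studied in [4, 5, 14]. Zhou [21] allows general convex sets but needs nonlinear preferences. For Euclidean preferences, the plane is known to be exceptional for the efficiency of medians [15]. Indecomposable menus appear in single-agent screening [13].

**Menus as Minkowski Summands.** The closest work is that of Chen and Wang [6]. They prove dictatorship for unanimous strategyproof rules with values on the *boundary* of a *strictly convex* body. Along the way they show that, for two agents and a strictly convex body, menus are Minkowski summands. Their proof uses the vanishing of mixed derivatives in planar projections, a phenomenon with antecedents in [2, 10].

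Theorem 3.4 extends their summand property to all compact convex sets and all coalitions, by an elementary argument, and adds the exchange identity on which our impossibility proof rests. Their dictatorship theorem does not cover finite MDPs, whose occupancy sets are polytopes. It also does not cover Pareto optimal rules, which may select interior points: on a disc, Proposition 3.3 gives a non-dictatorial one.

## 3 Problem Formulation

We fix an MDP with a feature map $\phi$ into $\mathbb R^d$, where $d\ge2$. A policy $\pi$ has occupancy $z_\pi=\mathbb E_\pi[\sum_t\gamma^t\phi(s_t,a_t)]$. We use only that the set $K$ of achievable occupancies is compact and convex, so finite-horizon and average-reward models are covered too. For a finite MDP, $K$ is a polytope. The model of [1] corresponds to indicator features.

**Agents and Rules.** There are $k\ge2$ agents. Agent $i$ has a reward parameter $\theta_i\in\mathbb R^d$ and receives return $\langle\theta_i,z\rangle$ from $z\in K$. A *rule* is any map $f:(\mathbb R^d)^k\to K$. A randomized rule is represented by its expected occupancy. A rule defined on normalized rewards is included by normalizing each report and replacing a completely indifferent report by a fixed one.

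**Definition 3.1 (Strategyproofness).** A rule is *strategyproof* if $\langle\theta_i,f(\theta)\rangle\ge\langle\theta_i,f(\theta_i',\theta_{-i})\rangle$ for all $i$, $\theta$ and $\theta_i'$.

Write $h_K(u)=\max_{z\in K}\langle u,z\rangle$. We say that $z\in K$ *maximizes* $u$ if it attains this value.

**Definition 3.2 (Efficiency and Dictatorship).** A rule is

- *Pareto optimal* if, at every profile, no $z\in K$ is weakly better than $f(\theta)$ for all agents and strictly better for one;
- *weakly Pareto optimal* if, at every profile, no $z\in K$ is strictly better for all agents;
- *unanimous* if $f(u,\dots,u)$ maximizes $u$ for every $u$;
- *dictatorial* if there is an agent $i$ such that $f(\theta)$ maximizes $\theta_i$ for every $\theta$.

Pareto optimality implies weak Pareto optimality, which implies unanimity.

**Ties and Summands.** A vector $u$ is *generic* for $K$ if it has a unique maximizer, denoted $x_K(u)$. It is *regular* if both $u$ and $-u$ are generic. Almost every vector is regular. A profile is generic if all its entries are. A compact convex set $C$ is a *summand* of $K$ if $K=C+C'$ for some compact convex $C'$.

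### 3.1 The Median Is Efficient in the Plane

The median argument of [12] does not need the axes to be linearly independent, as the rules of [20] also show. In the plane, it even yields efficiency.

**Proposition 3.3.** *If $K$ is two-dimensional and centrally symmetric and $k\ge3$, then some rule is strategyproof, Pareto optimal and non-dictatorial.*

*Proof Sketch.* Such a set is an integral of segments. On each segment, select the endpoint preferred by the majority of three fixed agents. A Pareto improvement can exist only if the reports lie in a half-plane. In that case the middle agent wins every vote and receives an optimal policy. ∎

### 3.2 Inherent Limitations of Efficient Policy Aggregation

We now show that there are no other exceptions. For a nonempty coalition $T\subseteq[k]$, its *menu* $M_T(\theta_{-T})$ is the closed convex hull of the outcomes it can produce when the others report $\theta_{-T}$ (cf. [3]).

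**Theorem 3.4.** *Let $f$ be strategyproof and unanimous.*

*(a) If all reports in $\theta_{-T}$ are generic, then $M_T(\theta_{-T})$ is a summand of $K$.*

*(b) If $k=2$, then for all generic $u$ and regular $w$,*
$$f(u,w)+f(-w,u)=x_K(u)+f(-w,w).\tag{1}$$

*Proof Sketch.* When two reports move in a common plane without becoming parallel, their effects on the projected outcome add. We apply this to a rectangle of profiles that reaches from agreement $(u,u)$ to opposition $(-w,w)$. Differentiating the resulting scalar identity shows that the menus $M_1(w)$ and $M_2(-w)$ sum to a translate of $K$. Larger populations follow by merging agents. ∎

Genericity is needed in (a). An indifferent dictator may leave an edge of a triangle to the next agent, and an edge is not a summand of the triangle.

**Theorem 3.5.** *Let $\dim K\ge2$. If some rule is strategyproof, weakly Pareto optimal and non-dictatorial, then $k\ge3$ and $K$ is two-dimensional and centrally symmetric.*

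*Proof Sketch.* For two agents, efficiency near opposed reports forces a dictator. A non-dictatorial rule therefore contains three coalitions, any two of which prevail over the third. Identity (1) then makes $K$ centrally symmetric. With the center at the origin, it also shows that three regular reports summing to zero produce the sum of their three optima. This is exactly how the median behaves, since the median of three non-unanimous signs equals their sum. In dimension three or more, a small perturbation of a suitable such profile violates efficiency. ∎

Proposition 3.3 and Theorem 3.5 together decide the conjecture for every environment with $\dim K\ge2$, under either notion of Pareto optimality. If $\dim K=1$, the problem is an election between two alternatives.

## 4 Unanimous Rules: Split-and-Vote

We next ask what becomes possible when only unanimity is required. A *vote* is a nondecreasing function $\psi:\{-1,1\}^k\to[0,1]$ with $\psi(-1,\dots,-1)=0$ and $\psi(1,\dots,1)=1$. By thresholding, every vote is a lottery over monotone Boolean functions, which are the generalized medians of signs.

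---

**Algorithm 1** Split-and-Vote

**Fixed in advance:** a decomposition $K=P_1+\dots+P_k+\sum_{v\in\mathcal V}[0,v]$ into polytopes $P_i$, which may be points, and finitely many pairwise non-parallel segments; a vote $\psi_v$ for each $v\in\mathcal V$.

1. **input** reports $\theta_1,\dots,\theta_k$
2. for each agent $i$, let $y_i$ maximize $\theta_i$ over $P_i$, with fixed tie-breaking
3. for each $v\in\mathcal V$, set $t_v=\psi_v(\operatorname{sign}\langle\theta_1,v\rangle,\dots,\operatorname{sign}\langle\theta_k,v\rangle)$, counting zero as $+1$
4. **return** a policy with occupancy $\sum_iy_i+\sum_vt_vv$

---

With exact reports, the rule of [12] is the case in which every $P_i$ is a point, the segments are the axes of a hyperrectangle, and every vote is the median.

### 4.1 Characterization on Polytopes

**Theorem 4.1.** *Let $K$ be a polytope. Every Split-and-Vote rule is strategyproof and unanimous. Conversely, every strategyproof unanimous rule coincides with a Split-and-Vote rule on all generic profiles.*

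*Proof Sketch.* By Theorem 3.4, the outcome changes only when a report crosses a hyperplane orthogonal to an edge direction $v$, and it then jumps along $v$. Crossings by two agents commute, so the size of the jump depends on the others only through their signs along $v$. The sign-dependent parts of the jumps integrate to a vote. The remaining parts define the polytopes $P_i$. ∎

A rule is *anonymous* if it is invariant under permutations of the agents. On a zonotope, a Split-and-Vote rule in which all $P_i$ are points is called *voting by issues* [20].

**Corollary 4.2.** *Let $f$ be strategyproof, unanimous and anonymous on a polytope $K$. Then $K=Q+\sum_{v\in\mathcal V}[0,v]$ and, on generic profiles,*
$$f(\theta)=\frac1k\sum_{i=1}^kx_Q(\theta_i)+\sum_{v\in\mathcal V}t_vv,$$
*where each $t_v$ is given by a symmetric vote. If no nondegenerate segment is a summand of $K$, this is uniform random dictatorship. If $K$ is a zonotope, it is voting by issues.*

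The last claim needs anonymity. A regular hexagon is the sum of a triangle and its reflection. Giving these to two agents produces triangular menus, which voting by issues cannot do.

### 4.2 When Random Dictatorship Is Forced

A *random dictatorship* returns $\sum_i\lambda_ix_K(\theta_i)$ on generic profiles, for a fixed probability vector $\lambda$. The set $K$ is *indecomposable* if all its summands have the form $\lambda K+c$ with $\lambda\in[0,1]$.

**Theorem 4.3.** *Let $K$ be compact and convex with $\dim K\ge2$. Every strategyproof unanimous rule is a random dictatorship if and only if $K$ is indecomposable.*

A polytope whose two-dimensional faces are all triangles is indecomposable [18, Section 3.2]. The theorem therefore contains Hylland's. It also covers every one-step problem with at least three actions whose features are in general position in dimension $d\ge3$.

## 5 Application to Tabular Markov Decision Processes

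Consider a finite MDP with states $\mathcal S$, action sets $\mathcal A_s$ of size at least two, transitions $\mathcal P$, discount $\gamma\in(0,1)$, and an initial distribution $\rho$ of full support. Agents report arbitrary rewards $r_i(s,a)$. Define
$$(\Phi q)(s)=\sum_aq(s,a)-\gamma\sum_{s',a'}\mathcal P(s\mid s',a')\,q(s',a').$$
Then $K=\{q\ge0:\Phi q=\rho\}$, and its vertices correspond to the deterministic policies [16, Section 6.9]. The map $\Phi$ is onto and $K$ contains a strictly positive point, so $\dim K=\sum_s(|\mathcal A_s|-1)$. One state with three actions gives a triangle, which is not centrally symmetric. Theorem 3.5 thus gives the following.

**Corollary 5.1.** *Unless the MDP has at most two states and exactly two actions in each, every strategyproof and weakly Pareto optimal rule is dictatorial.*

For a deterministic policy $\pi$ and $b\in\mathbb R^{\mathcal S}$, let $q_b^\pi$ be the unique solution of $\Phi q=b$ supported on the pairs $(s,\pi(s))$. Call $b$ *admissible* if $q^\pi_b\ge0$ for every deterministic $\pi$. Call $s$ a *ballot state* if it has exactly two actions, labeled $\pm1$, and they have the same transition distribution. For such $s$, put $c_s=\Phi e_{s,+1}=\Phi e_{s,-1}$, where $e_{s,a}$ is a unit vector.

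**Theorem 5.2.** *Let $f$ be strategyproof and unanimous. There are admissible $b_1,\dots,b_k$, and weights $\ell_s\ge0$ and votes $\psi_s$ for the ballot states, such that $\rho=\sum_ib_i+\sum_s\ell_sc_s$ and, on generic profiles,*
$$f=\sum_{i=1}^kq_{b_i}^{\pi_i}+\sum_s\ell_s\big(t_se_{s,+1}+(1-t_s)e_{s,-1}\big),\qquad t_s=\psi_s(\pi_1(s),\dots,\pi_k(s)).\tag{2}$$
*Here $\pi_i$ is the optimal policy for $r_i$. Conversely, every such formula, with a fixed choice among optimal deterministic policies, defines a strategyproof unanimous rule.*

If all $b_i$ are nonnegative and there are no votes, the rule draws a dictator with probabilities that depend on the initial state. Negative entries describe a handover of control. For example, if every action at $s$ leads to $s'$ with probability at least $p$, then $\mathbf 1_s-\gamma p\mathbf 1_{s'}$ is admissible, and the guaranteed flow into $s'$ can be given to another agent.

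Finally, we consider the hypotheses of the original Gibbard–Satterthwaite theorem. Call a set of states *autonomous* if, for deterministic $\pi$, the restriction of $q_\rho^\pi$ to these states depends only on the actions $\pi$ takes in them.

**Corollary 5.3.** *Suppose there are at least three deterministic policies. Every strategyproof rule whose range is the set of deterministic policies is dictatorial if and only if $\mathcal S$ cannot be partitioned into two nonempty autonomous sets.*

## 6 Discussion

Apart from segments and centrally symmetric planar sets, efficient strategyproof policy aggregation is dictatorial in every environment. Without efficiency, the sign votes behind the median rule of [12] are the only way in which reports can interact in a finite MDP.

Several questions remain. Theorems 4.1, 4.3 and 5.2 do not classify the ways of breaking ties, whereas Theorem 3.5 and Corollary 5.3 hold at all profiles. We also do not list the unanimous rules on decomposable sets that are not polytopes. Finally, rewards are often estimated from finite data, so a version of Theorem 3.4 for approximate strategyproofness would be useful.

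## A Proofs

### A.1 Preliminaries

We use three standard facts about a nonempty compact convex set $C$ [18, Sections 1.5 and 1.7].

- **(F1)** The function $h_C$ is convex and Lipschitz, and it determines $C$. It is differentiable at $u$ exactly when $u$ is generic for $C$, and then $\nabla h_C(u)=x_C(u)$. This holds for almost every $u$.
- **(F2)** If $u$ is generic for $C$, $z_n\in C$ and $\langle u,z_n\rangle\to h_C(u)$, then $z_n\to x_C(u)$. In particular, this applies when $z_n$ maximizes $u_n$ over $C$ and $u_n\to u$.
- **(F3)** Support functions and sets of maximizers add under Minkowski sums. Hence a vector generic for $K$ is generic for every summand. The set $C$ is a summand of $K$ if and only if $h_K-h_C$ is convex.

We write $u^T$ for the reports of a coalition $T$ whose members all report $u$.

**Lemma A.1.** *If $f$ is strategyproof, then $h_{M_T(\theta_{-T})}(u)=\langle u,f(u^T,\theta_{-T})\rangle$.*

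*Proof.* Start from any reports of $T$ and change them to $u$ one at a time. By strategyproofness, no change decreases $\langle u,f\rangle$. ∎

Consequently, merging a coalition into one agent preserves strategyproofness. It clearly preserves weak Pareto optimality as well. Also, a strategyproof rule is unanimous exactly when $M_{[k]}=K$.

**Lemma A.2.** *Let $f$ be strategyproof and let $E$ be the linear space parallel to the affine hull of $K$. Suppose that for all generic $u,w\in E$, the outcome is $x_K(u)$ when agent $i$ reports $u$ and everyone else reports $w$. Then $i$ is a dictator.*

*Proof.* Fix a generic report $u\in E$ of agent $i$. The menu of the other agents lies in $x_K(u)+E$. By Lemma A.1, its support function equals $\langle w,x_K(u)\rangle$ for a dense set of $w\in E$, so it is the single point $x_K(u)$. Thus every menu of agent $i$ contains $x_K(u)$ for all generic $u\in E$, and so equals $K$. ∎

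### A.2 Proof of Proposition 3.3

Center $K$ at the origin and project all reports onto its plane. Every centrally symmetric planar convex body is a zonoid [18, Section 3.5]. That is, there is a finite measure $\mu$ on a half-open unit semicircle $H$ with $h_K(u)=\int_H|\langle u,v\rangle|\,d\mu(v)$.

For $s\in\{-1,0,1\}^k$, let $\sigma(s)$ be the median of $s_1,s_2,s_3$ if all three are nonzero. Otherwise let it be the first nonzero entry of $s$, or $0$ if there is none. Put $s_i(v)=\operatorname{sign}\langle\theta_i,v\rangle\in\{-1,0,1\}$ and
$$f(\theta)=\int_H\sigma(s(v))\,v\,d\mu(v).$$
This point lies in $K$ because $\langle u,f(\theta)\rangle\le h_K(u)$ for all $u$. There is no dictator, since an agent reporting $u\ne0$ receives a worst outcome when all others report $-u$.

**Strategyproofness.** It suffices to show that $\sigma$ is nondecreasing in each $s_i$. The first nonzero entry is a nondecreasing function of $s$. So we need only check $i\le3$ when the other two of the first three entries are nonzero. If these agree, $\sigma$ does not depend on $s_i$. If they disagree, $\sigma=s_i$ for $s_i=\pm1$. In both cases $\sigma$ is nondecreasing in $s_i$.

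**Pareto optimality.** Suppose that $f(\theta)+y\in K$ is a Pareto improvement. Then the reports are not all zero, and all lie in the half-plane $\langle\cdot,y\rangle\ge0$. We claim that some agent $m$ with $\theta_m\ne0$ satisfies $\sigma(s(v))=s_m(v)$ whenever $s_m(v)\ne0$.

If one of $\theta_1,\theta_2,\theta_3$ is zero, take the first agent with a nonzero report. Otherwise take the middle one of these three in angular order. If the other two point in opposite directions, their signs are opposite or both zero, so $m$ decides. If not, $\theta_m$ is a nonnegative combination of them, so one of them shares any nonzero sign $s_m(v)$. This proves the claim.

Hence $f(\theta)$ maximizes $\theta_m$, and so does $f(\theta)+y$. Therefore $y=tv_0$, where $t\neq 0$ and $v_0\in H$ is orthogonal to $\theta_m$. The maximizers of $\theta_m$ form a segment $c+\mu(\{v_0\})[-v_0,v_0]$, and $f(\theta)=c+\sigma(s(v_0))\mu(\{v_0\})v_0$. Since $y$ is an improvement, some $s_i(v_0)$ is nonzero and all nonzero ones equal $\operatorname{sign}t$. So $\sigma(s(v_0))=\operatorname{sign}t$, and $f(\theta)+y$ lies outside the segment. This is a contradiction. ∎

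### A.3 Proof of Theorem 3.4

We first treat a strategyproof unanimous rule $g$ for two agents. We may assume that $K$ is not a point, so generic vectors are nonzero. Let $M_1(w)$ and $M_2(u)$ be the menus, so that
$$h_{M_1(w)}(u)=\langle u,g(u,w)\rangle,\qquad h_{M_2(u)}(w)=\langle w,g(u,w)\rangle.$$
Strategyproofness gives $\langle u,g(p,q)-g(u,q)\rangle\ge-\|u-p\|\operatorname{diam}K$, and likewise $\langle u,g(u,q)-g(u,u)\rangle\ge-\|u-q\|\operatorname{diam}K$. By unanimity and (F2),
$$g(p,q)\to x_K(u)\quad\text{as }p,q\to u,\quad\text{for generic }u.\tag{3}$$

**Lemma A.3.** *Let $L$ be a two-dimensional subspace. Let $[p,p']$ and $[q,q']$ be segments in $L$ such that each point of the first is linearly independent of each point of the second. Then $g(p,q)-g(p',q)-g(p,q')+g(p',q')$ is orthogonal to $L$.*

*Proof.* By compactness, there is a constant $C$ with $\|y\|\le C(|\langle\tilde p,y\rangle|+|\langle\tilde q,y\rangle|)$ for all $y\in L$, $\tilde p\in[p,p']$ and $\tilde q\in[q,q']$. Mixed differences add under subdivision. So we may assume that $a=p'-p$ and $b=q'-q$ satisfy $C(\|a\|+\|b\|)<1$.

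For $s,t\in[0,1]$, let $G(s,t)$ be the projection of $g(p+sa,q+tb)$ onto $L$, and put
$$D(s,t)=G(s,t)-G(0,t)-G(s,0)+G(0,0),\qquad m=\sup_{s,t}\|D(s,t)\|<\infty.$$
For fixed $t$, the function $s\mapsto\langle p+sa,G(s,t)\rangle=h_{M_1(q+tb)}(p+sa)$ is convex and Lipschitz, with subgradient $\langle a,G(s,t)\rangle$. It is therefore the integral of this monotone function, which gives
$$\langle p+sa,\,G(s,t)-G(0,t)\rangle=\int_0^s\langle a,\,G(\xi,t)-G(0,t)\rangle\,d\xi.$$
Subtracting the same equation at $t=0$ yields $|\langle p+sa,D(s,t)\rangle|\le\|a\|m$. Symmetrically, $|\langle q+tb,D(s,t)\rangle|\le\|b\|m$. Hence $m\le C(\|a\|+\|b\|)m$, and so $m=0$. ∎

**Step 1: A scalar identity.** Define $\omega(w)=\langle w,g(-w,w)\rangle$. We show that $\omega$ is continuous and that, for all generic $u$ and all $w$,
$$\omega(w)=h_{M_2(u)}(w)-h_{M_1(u)}(-w)-\langle w,x_K(u)\rangle.\tag{4}$$

First let $w\notin\mathbb Ru$, and write $\varphi(p,q)=\langle w,g(p,q)\rangle$. For $\varepsilon,\delta>0$, apply Lemma A.3 to the segments $[u-\varepsilon w,-w]$ and $[u,w+\delta u]$. In the basis $(u,w)$, the determinants of the four pairs of endpoints are $\varepsilon$, $1+\varepsilon\delta$, $1$ and $\delta$. All are positive, so the hypothesis holds by bilinearity.

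For fixed $p$, we have $\varphi(p,w+\delta u)=h_{M_2(p)}(w+\delta u)+O(\delta)$, which tends to $\varphi(p,w)$. Letting $\delta\to0$ therefore gives
$$\omega(w)-\varphi(-w,u)=\varphi(u-\varepsilon w,w)-\varphi(u-\varepsilon w,u).$$
Next apply the lemma to $[u-\varepsilon w,u]$ and $[u+\varepsilon w,w]$, where the determinants are $2\varepsilon,1,\varepsilon,1$:
$$\varphi(u-\varepsilon w,w)=\varphi(u,w)+\varphi(u-\varepsilon w,u+\varepsilon w)-\varphi(u,u+\varepsilon w).$$
Substitute, let $\varepsilon\to0$, and use (3). We obtain $\omega(w)=\varphi(u,w)+\varphi(-w,u)-\langle w,x_K(u)\rangle$, which is (4).

Every $w\ne0$ lies outside $\mathbb Ru$ for some generic $u$, so $\omega$ is continuous there. It is continuous at $0$ because $g$ is bounded. Hence (4) extends to all $w$.

**Step 2: Almost all menus are summands.** Let $U$ be a countable dense set of generic vectors. For almost every $w$, both support functions in (4) are differentiable at their arguments for all $u\in U$ simultaneously. At such a $w$,
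$$\nabla\omega(w)=g(u,w)+g(-w,u)-x_K(u)\tag{5}$$
for all $u\in U$. Taking the inner product with $u$ gives
$$h_{M_1(w)}(u)+h_{M_2(-w)}(u)=h_K(u)+\langle u,\nabla\omega(w)\rangle.$$
By continuity this holds for all $u$. So $M_1(w)+M_2(-w)=K+\nabla\omega(w)$ for almost every $w$.

**Step 3: All menus at generic reports are summands.** Let $w$ be generic, and choose $w_n\to w$ such that each $M_1(w_n)$ is a summand. If $M_2(u)$ is a summand, then $w$ is generic for it, so $g(u,w_n)\to g(u,w)$ by (F2). Hence $h_{M_1(w_n)}(u)\to h_{M_1(w)}(u)$.

Such $u$ are dense by Step 2, and these support functions have a common Lipschitz constant. So the convergence holds for all $u$. Thus $h_K-h_{M_1(w)}$ is convex, and $M_1(w)$ is a summand by (F3). The same argument applies to the second agent.

**Step 4: Part (b).** Let $u$ be generic and $w$ regular. By Step 3, $w$ is generic for $M_2(u)$ and $-w$ is generic for $M_1(u)$, so (5) holds. For any $w'$, strategyproofness for an agent with parameter $-w'$ gives
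$$\omega(w')\le\langle w',g(-w,w')\rangle=h_{M_2(-w)}(w'),$$
with equality at $w'=w$. Both sides are differentiable at $w$, the right side by Step 3. Their gradients therefore agree, so $\nabla\omega(w)=g(-w,w)$. Together with (5), this is (1).

**Step 5: Part (a).** We use downward induction on $|T|$, starting from $M_{[k]}=K$. Take $j\notin T$, fix the generic reports outside $T\cup\{j\}$, and let $K'$ be the menu of $T\cup\{j\}$. By induction $K'$ is a summand of $K$, so $\theta_j$ is generic for $K'$.

Merge $T$ into one agent. By Lemma A.1, this gives a strategyproof two-agent rule that is unanimous on $K'$ and whose first menu at $\theta_j$ is $M_T(\theta_{-T})$. By Step 3, this menu is a summand of $K'$, and hence of $K$. ∎

### A.4 Proof of Theorem 3.5

Let $f$ be strategyproof, weakly Pareto optimal and non-dictatorial. Translate $K$ to contain the origin and restrict the reports to its span. By Lemma A.2, the restricted rule is still non-dictatorial. We may therefore assume $\dim K=d\ge2$. Write $x=x_K$ and $h=h_K$. We need two lemmas.

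**Lemma A.4.** *Let $F$ be a strategyproof, weakly Pareto optimal rule for $m\ge2$ agents. Let $\theta$ be a generic profile such that $\theta_2,\dots,\theta_m$ form a basis of a proper subspace $L$ containing $\theta_1$. Then $F(\theta)$ maximizes some nonzero $\ell\in L$.*

*Proof.* Let $N$ be the convex cone of vectors maximized by $c=F(\theta)$. It contains no line, because $K$ is full-dimensional. Take a nonzero $z\perp L$ and put $c_\varepsilon=F(\theta_1+\varepsilon z,\theta_{-1})$. By Theorem 3.4(a), (F3) and (F2), $c_\varepsilon\to c$ as $\varepsilon\to0$.

By weak Pareto optimality, the convex set of attainable gains in return over $c_\varepsilon$ misses the open positive orthant. Separating the two sets shows that $c_\varepsilon$ maximizes a nontrivial nonnegative combination of the reports. For $\varepsilon\neq0$ the reports are linearly independent, so this combination is nonzero.

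Normalize it and let $\varepsilon\downarrow0$ along a subsequence. This gives a unit vector $\ell^+\in N\cap(L+\mathbb R_{\ge0}z)$. Letting $\varepsilon\uparrow0$ gives a unit vector $\ell^-\in N\cap(L-\mathbb R_{\ge0}z)$. If neither lies in $L$, then a positive combination of them lies in $N\cap L$. It is nonzero because $N$ contains no line. ∎

**Lemma A.5.** *If $K=-K$ and $d\ge3$, there are regular $u_1,u_2,u_3$ that sum to zero, span a plane, and satisfy $x(u_i)\ne-x(u_j)$ for all $i\ne j$.*

*Proof.* We first show that the orthogonal projection of $K$ onto some plane is not a parallelogram. Suppose otherwise, and let $B$ be the unit ball of the norm $h$ in a three-dimensional subspace. Each central planar section of $B$ is the polar of a projection of $K$, and so is a parallelogram. Distinct extreme points of such a section are at $h$-distance $2$.

In particular, distinct extreme points of $B$ are at distance $2$. So there are finitely many, and $B$ is a polytope. Take two edges $[p,q]$ and $[p,r]$ of one facet. The vectors $p,q,r$ are linearly independent, so the plane spanned by $p+q$ and $p+r$ meets these edges only in their midpoints. The midpoints are thus distinct extreme points of that section. But their distance is $h(q-r)/2\le1$, a contradiction.

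Let $K_L$ be a projection onto a plane $L$ that is not a parallelogram. By (F1), it is the closed convex hull of the maximizers of its generic vectors. Hence three vectors of $L$ that are generic for $K_L$ have maximizers that are distinct even up to sign. These vectors are pairwise independent, so nonzero multiples $u_1,u_2,u_3$ of them sum to zero. For $i\ne j$, the vectors $u_i$ and $-u_j$ have no common maximizer, which means
$$h(u_i-u_j)<h(u_i)+h(u_j).$$
These inequalities and the independence of $u_1,u_2$ are open conditions. So we may perturb $u_1,u_2$ in $\mathbb R^d$ to make $u_1$, $u_2$ and $u_3=-u_1-u_2$ regular. The inequalities then give $x(u_i)\ne x(-u_j)=-x(u_j)$. ∎

**Step 1: Two agents.** Let $g$ be a strategyproof, weakly Pareto optimal two-agent rule, and let $\omega$ be the continuous function from Appendix A.3. For regular $w$, Lemma A.4 applied to $(-w,w)$ gives $\omega(w)\in\{h(w),-h(-w)\}$. By continuity this holds for all $w$. The two values differ for $w\ne0$, and $\mathbb R^d\setminus\{0\}$ is connected. So the same alternative holds everywhere.

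If $\omega=h$, strategyproofness for an agent with parameter $-w$ gives $\langle w,g(u,w)\rangle\ge\omega(w)=h(w)$ for all $u,w$. Thus agent 2 is a dictator. In the other case, symmetrically, agent 1 is a dictator.

**Step 2: Reduction to a majority of three.** Call $T$ *winning* if $f(u^T,\theta_{-T})$ maximizes $u$ for all $u$ and $\theta_{-T}$. The coalition $[k]$ is winning. For a proper nonempty $T$, merge $T$ and its complement into two agents. By Step 1 one of them is a dictator, say $T$. Lemma A.1, applied to the complement, gives
$$\langle u,f(u^T,\theta_{-T})\rangle\ge\big\langle u,f\big(u^T,(-u)^{[k]\setminus T}\big)\big\rangle=h(u).$$
So $T$ or its complement is winning.

Since $f$ is non-dictatorial, a minimal winning coalition splits into two nonempty sets $T_1,T_2$ that are not winning. Let $T_3$ consist of the remaining agents. Then $T_1\cup T_3$ and $T_2\cup T_3$ are winning, so $T_3\ne\emptyset$ and $k\ge3$. Merging each $T_i$ gives a strategyproof, weakly Pareto optimal three-agent rule $F$ in which any two agents with the same report obtain an optimum.

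**Step 3: Central symmetry.** Let $u,w,z$ be regular. The rule $F(\cdot,\cdot,z)$ is unanimous on $K$, so (1) gives
$$F(u,w,z)+F(-w,u,z)=x(u)+F(-w,w,z).$$
At $u=z$ both terms on the left equal $x(z)$, and so $F(-w,w,z)=x(z)$. The same reasoning applies after permuting the agents: when two regular reports are opposite, a third regular report receives its optimum. In particular,
$$F(u,w,z)+F(-w,u,z)=x(u)+x(z).\tag{6}$$
Setting $u=-z$ gives $x(w)+x(-w)=x(z)+x(-z)$. So this sum is a constant $2c$, and $h(w)-h(-w)=2\langle w,c\rangle$ for all $w$ by continuity. Thus $K$ is symmetric about $c$. Translate so that $c=0$.

**Step 4: The dimension is two.** Suppose $d\ge3$. Take $u_1,u_2,u_3$ from Lemma A.5 and put $x_i=x(u_i)$.

At the profile $(-u_2,u_1,u_3)$, each of the last two agents can obtain $x(-u_2)$ by copying the first. Adding their incentive constraints and using $u_1+u_3=-u_2$ shows that the outcome maximizes $-u_2$. Hence $F(-u_2,u_1,u_3)=-x_2$, and (6) gives
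$$F(u_1,u_2,u_3)=x_1+x_2+x_3.$$
By Lemma A.4, this point maximizes a nonzero $\ell=\sum_i\alpha_iu_i$. Since the $u_i$ sum to zero, we may subtract the largest coefficient from all three. After relabeling, $\ell=-\alpha u_2-\beta u_3$ with $\alpha,\beta\ge0$ not both zero.

The point $-x_3\in K$ differs from the unique maximizer $x_2$ of $u_2$, so $\langle u_2,x_2+x_3\rangle>0$. Likewise $\langle u_3,x_2+x_3\rangle>0$. Therefore
$$\langle\ell,x_1+x_2+x_3\rangle<\langle\ell,x_1\rangle\le h(\ell),$$
a contradiction. ∎

### A.5 Proof of Theorem 4.1

Under Split-and-Vote, a truthful report maximizes an agent's return from each term separately. At a unanimous profile, each term maximizes the common report over its summand. This proves the first claim. For the converse, let $f$ be strategyproof and unanimous.

**Step 1: Reduction to finitely many reports.** For a vertex $y$ of $K$, let $N_y$ be the open convex cone of generic $u$ with $x_K(u)=y$. If $M$ is a summand of $K$, then $h_M$ and $h_K-h_M$ are convex and their sum is linear on $N_y$. So $h_M$ is linear there, and $x_M$ is constant on $N_y$. By Theorem 3.4(a), changing one report at a time, $f$ is constant on each product $N_{y_1}\times\dots\times N_{y_k}$.

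Choose one unit vector $v$ for each edge direction of $K$. The hyperplanes $v^\perp$ cut $\mathbb R^d$ into open *chambers*. Every chamber lies in some $N_y$, and every $N_y$ contains a chamber. We may thus write $f(C_1,\dots,C_k)$ for chambers $C_i$.

A *wall* of direction $v$ is a pair $W=(W^-,W^+)$ of chambers separated only by $v^\perp$, with $W^+$ on the positive side. By following a segment in general position, any two chambers can be joined by a path of walls that crosses each separating hyperplane once and no other hyperplane.

**Step 2: Jumps depend only on signs.** Let $J=f(W^+,C_{-i})-f(W^-,C_{-i})$. Strategyproofness gives $\langle u,J\rangle\ge0$ on $W^+$ and $\langle u,J\rangle\le0$ on $W^-$. The closures of these chambers share a relatively open subset of $v^\perp$. Hence $J=\lambda_{i,W}(C_{-i})\,v$ with $\lambda_{i,W}\ge0$.

Let $j\ne i$, let $X$ be a wall of direction $v'$, and fix the chambers of the remaining agents. Computing the mixed difference of $f$ in both orders gives
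$$\big(\lambda_{i,W}(X^+)-\lambda_{i,W}(X^-)\big)v=\big(\lambda_{j,X}(W^+)-\lambda_{j,X}(W^-)\big)v'.\tag{7}$$
If $v'\ne v$, both sides vanish. Chambers on the same side of $v^\perp$ are joined by a path that does not cross it. So $\lambda_{i,W}$ depends only on the signs $s^v_j=\operatorname{sign}\langle\theta_j,v\rangle$ for $j\ne i$.

**Step 3: Extracting the votes.** Let $\partial_j$ denote the value at $s_j^v=1$ minus the value at $s_j^v=-1$. For walls $W,X$ of the same direction $v$, equation (7) reads $\partial_j\lambda_{i,W}=\partial_i\lambda_{j,X}$. The right side does not involve $W$. So for fixed $i$ and $v$, the functions $\lambda_{i,W}$ differ by constants. Let $\eta_{i,v}\ge0$ be the smallest of them, and write $\lambda_{i,W}=\eta_{i,v}+a_{i,W}$ with constants $a_{i,W}\ge0$.

We have $\partial_j\eta_{i,v}=\partial_i\eta_{j,v}$. Define $\Psi_v(s)$ by summing the $\eta_{i,v}$ along an increasing path from $(-1,\dots,-1)$ to $s$. The last identity says that swapping consecutive steps leaves the sum unchanged, so $\Psi_v$ is well defined. It is nondecreasing, vanishes at $(-1,\dots,-1)$, and satisfies $\partial_i\Psi_v=\eta_{i,v}$.

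**Step 4: Extracting the summands.** Put $R=f-\sum_v\Psi_v(s^v)v$. When agent $i$ crosses a wall $W$ of direction $v$, the jump of $R$ is $a_{i,W}v$, whatever the others report. Hence $R=\sum_iR_i(C_i)$ for some functions $R_i$.

Let $u\in C$ and follow a path as in Step 1 from $C$ to any chamber $C'$. Each step leaves the side of a hyperplane that contains $u$, so it does not increase $\langle u,R_i\rangle$. Thus $R_i(C)$ maximizes every $u\in C$ over $P_i=\operatorname{conv}\{R_i(C'):C'\text{ a chamber}\}$. Since $C$ is open, $R_i(C)=x_{P_i}(u)$.

Let $\ell_v=\Psi_v(1,\dots,1)$. Unanimity gives
$$h_K(u)=\sum_ih_{P_i}(u)+\sum_v\ell_v\max\{\langle u,v\rangle,0\}$$
on all chambers, and hence everywhere. So $K=\sum_iP_i+\sum_v[0,\ell_vv]$. Discard the directions with $\ell_v=0$ and use the vote $\Psi_v/\ell_v$ on each remaining segment.

The resulting Split-and-Vote rule agrees with $f$ on products of chambers. By Step 1, both rules are constant on products of the cones $N_y$. They therefore agree on all generic profiles. ∎

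### A.6 Proof of Corollary 4.2

Average the representation from Theorem 4.1 over all permutations of the agents, and put $Q=\sum_iP_i$. By (F3), this gives the stated formula. If $K$ has no segment summand, then $\mathcal V=\emptyset$ and $Q=K$.

Now let $K$ be a translate of $\sum_z[0,z]$ with pairwise non-parallel generators $z$. For $v\in\mathcal V$, choose $u\perp v$ that is orthogonal to no generator, except one parallel to $v$ if it exists. The set of maximizers of $u$ contains a translate of $[0,v]$. So $v$ is parallel to a generator and is no longer than it. Subtracting support functions shows that $Q$ is a zonotope with shortened generators.

On each of these shortened generators, $\frac1k\sum_ix_Q(\theta_i)$ acts as the vote that returns the fraction of positive signs. Combining the two votes in each direction gives voting by issues. ∎

### A.7 Proof of Theorem 4.3

Let $K$ be indecomposable and write $x=x_K$. By Theorem 3.4(a), on generic profiles,
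$$f(\theta)=\lambda_i(\theta_{-i})\,x(\theta_i)+c_i(\theta_{-i}),\qquad\lambda_i\ge0.$$
Fix all reports except those of $i$ and $j$. Computing a mixed difference in both orders gives
$$\big(\lambda_i(\theta_j)-\lambda_i(\theta_j')\big)\big(x(\theta_i)-x(\theta_i')\big)=\big(\lambda_j(\theta_i)-\lambda_j(\theta_i')\big)\big(x(\theta_j)-x(\theta_j')\big).$$
Since $\dim K\ge2$, we can choose $x(\theta_i)-x(\theta_i')$ outside the span of $x(\theta_j)-x(\theta_j')$. Hence $\lambda_i$ does not depend on $\theta_j$, and so it is constant. Then $f-\sum_i\lambda_ix(\theta_i)$ is unchanged by any single generic report, and so equals a constant $c$. Unanimity gives $(1-\sum_i\lambda_i)x(u)=c$ for all generic $u$. Thus $\sum_i\lambda_i=1$ and $c=0$.

Conversely, let $K=C+C'$. Return the sum of a maximizer of $\theta_1$ over $C$ and a maximizer of $\theta_2$ over $C'$, with fixed tie-breaking. This rule is strategyproof and unanimous. If it is a random dictatorship, then $x_C=\lambda_1x_K+c$ on generic vectors, and so $C=\lambda_1K+c$. ∎

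### A.8 Proof of Theorem 5.2

Take the decomposition from Theorem 4.1. Translate each piece so that every coordinate has minimum zero on it. Every coordinate has minimum zero on $K$, because $|\mathcal A_s|\ge2$, and minima add. So the translations sum to zero, and the decomposition and the formula for $f$ remain valid.

Differences of points of a piece $Q$ are differences of points of $K$. Hence $\Phi$ takes a constant value $b$ on $Q$. Let $r$ be generic with optimal policy $\pi$. The maximizers of $r$ over the pieces are nonnegative and sum to $q_\rho^\pi$. So each is supported on $\pi$, and $x_Q(r)=q_b^\pi$. Every deterministic $\pi$ arises in this way, from the reward that is $0$ on $\pi$ and $-1$ elsewhere. Thus $b$ is admissible. Applied to the $P_i$, this gives the first sum in (2).

A translated segment has as its endpoints the positive and negative parts $v^+$ and $v^-$ of $v$. The coordinates of $\Phi v=0$ sum to $(1-\gamma)\sum_{s,a}v(s,a)$, so both parts are nonzero and have the same mass $\ell$. By the previous paragraph, every deterministic policy contains the support of $v^+$ or that of $v^-$.

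Take any $(s,a)$ in the first support and any $(s',a')$ in the second. No policy avoids both pairs, so $s=s'$ and $\mathcal A_s=\{a,a'\}$. As the pairs were arbitrary, $v=\ell(e_{s,a}-e_{s,a'})$. Now $\Phi v=0$ says that $s$ is a ballot state. Moreover, for generic $r_i$ we have $\langle r_i,v\rangle>0$ exactly when $\pi_i(s)=a$. This gives the second sum in (2). Applying $\Phi$ gives the decomposition of $\rho$.

For the converse, the vector in (2) is nonnegative and $\Phi$ maps it to $\rho$, so it lies in $K$. Let $V$ be the optimal value function of $r_i$. The Bellman equations state that $\Phi^\top V\ge r_i$, with equality on $\pi_i$. For any deterministic $\pi$, admissibility then gives
$$\langle r_i,q_{b_i}^\pi\rangle\le\langle V,b_i\rangle=\langle r_i,q_{b_i}^{\pi_i}\rangle.$$
At a ballot state, $\pi_i(s)$ maximizes the immediate reward, so it is also an optimal vote. Hence the rule is strategyproof. At a unanimous profile, the output is supported on the common optimal policy and therefore equals its occupancy. ∎

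### A.9 Proof of Corollary 5.3

Suppose that $\mathcal S$ splits into two nonempty autonomous sets. The return of a deterministic policy is then a sum of two terms, each determined by the actions in one set. Follow $\pi_1$ on the first set and $\pi_2$ on the second. This rule is strategyproof, onto and non-dictatorial.

Now suppose that there is no such partition, and let $f$ be strategyproof with the deterministic policies as its range. It is unanimous by Lemma A.1, so (2) applies. Let $\mathcal S_i$ be the set of states at which $q_{b_i}^\pi$ has positive mass for some $\pi$.

Positive mass at $s$ survives a change of $\pi(s)$ alone. Indeed, if the new solution had no mass at $s$, it would also be supported on the old policy, contradicting uniqueness. So for $s\in\mathcal S_i$, agent $i$ can place positive mass on any action at $s$. All terms in (2) are nonnegative and the output is deterministic. It follows that the sets $\mathcal S_i$ are disjoint, and that any vote of positive weight at a state of $\mathcal S_i$ copies agent $i$.

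For every deterministic $\pi$ we have
$$q_\rho^\pi=\sum_iq_{b_i}^\pi+\sum_s\ell_se_{s,\pi(s)}.$$
By uniqueness again, $q_{b_i}^\pi$ depends only on the actions in $\mathcal S_i$. So each $\mathcal S_i$ is autonomous. Since $\rho$ has full support, each remaining state is a ballot state, and it is autonomous by itself.

Unions of autonomous sets are autonomous, so only one of these blocks is nonempty. It cannot be a single ballot state, because there are at least three deterministic policies. Thus $\mathcal S=\mathcal S_i$ for some $i$, all other $b_j$ vanish, and $f=q_\rho^{\pi_i}$ on generic profiles. By Lemma A.2, agent $i$ is a dictator. ∎
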